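# Describing Preference Relations by Examples: Rubinstein's Conjecture up to a Logarithmic Term

Claude

*Autonomous unpublished manuscript*

**Abstract**

A teacher can describe a linear ordering of $N$ alternatives by $N-1$ examples. Rubinstein conjectured that, for large $N$, no class of preference relations that is closed under relabelling of the alternatives can be described by fewer. The best previous lower bound we know of is $N-O(N/\log N)$. We prove that every member of every such class requires $N-O(\log N)$ examples. The proof rests on an embedding theorem of independent interest. In particular, there is a constant $c>0$ such that every tournament on $N$ vertices contains every oriented forest on $N$ vertices whose components have at most $cN/\log N$ vertices. This is best possible up to the value of $c$.

## 1 Introduction

Consider a student who wishes to learn how an agent chooses from each pair out of $N$ alternatives. The student has a theory about the agent. The agent may be a rational individual, a committee, or a decisive society. The theory does not refer to the names of the alternatives, so the class of preference relations that it allows is *symmetric*, i.e., closed under relabelling. A teacher who knows the agent's relation supplies examples of choices until only one relation in the class agrees with them.

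If the agent has a linear ordering, then $N-1$ examples are necessary and sufficient. Salant [15] shows that other simple theories can be much harder to teach: some three-member committees require all $\binom N2$ examples. This paper concerns the opposite question. Is any theory easier to teach than rationality?

Rubinstein [14] conjectured that the answer is negative: for large $N$, every tournament in every symmetric class requires at least $N-1$ examples. The conjecture is part of his explanation for the prevalence of linear orderings in natural language. Fishburn, Kim, and Tetali [8] studied it under the name of *isomorphism certificates* and settled the smallest cases, where the regular tournaments on three and five vertices are exceptions. Alon proved that $(1-o(1))N$ examples are always needed (see [1, 14]), and Alon and Ruszinkó [1] proved that $N\log N$ examples suffice if the student knows the isomorphism type.[^1] Kalai [11] studied the corresponding question for approximate learning.

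The known lower bound comes from symmetry. Regard the examples as a directed graph. If two of its components are isomorphic, the student cannot tell them apart. Since there are only exponentially many oriented trees of each size, this gives the bound $N-O(N/\log N)$. To go further, we must produce ambiguity when the examples have no symmetry at all. Our main result reduces the error term from $N/\log N$ to $\log N$.

**Theorem 1.** There is an absolute constant $C$ such that, for every $N\ge2$, every tournament in every symmetric class requires more than $N-C\log N$ examples.

Theorem 1 does not settle the conjecture in its exact form. It shows that no theory can save more than logarithmically many examples relative to rationality, even for its most convenient member. With fewer examples, the ambiguity grows quickly.

**Theorem 2.** Let $C$ and $N$ be as in Theorem 1, and let $k\ge C\log N$. Any $N-k$ examples of a tournament $T$ agree with at least $k^{k/50}$ distinct relabellings of $T$.

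We prove these theorems by moving the examples to another position inside $T$. The difficulty is that there are no spare vertices. Call a directed graph on $n$ vertices *unavoidable* if every tournament on exactly $n$ vertices contains a copy of it. We show that any oriented forest with more than a suitable multiple of $\log n$ components becomes unavoidable once $O(\log n)$ of its largest components are deleted. This also yields the following result.

**Theorem 3.** There is an absolute constant $c>0$ such that every oriented forest on $N\ge2$ vertices whose components have at most $cN/\log N$ vertices is unavoidable. The statement is false for $c>2$.

Even the case of identical stars appears to be new. Chen, Lu, and West [4] asked how large a multiple $N$ of $m$ must be for every tournament on $N$ vertices to be partitioned into out-stars with $m$ vertices. They gave a lower bound of $(1-o(1))m\log m$ and an upper bound of order $m^2$. Theorem 3 shows that the answer is of order $m\log m$, and that the upper bound holds for arbitrary trees, which may differ from one another.

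Other unavoidability results concern particular shapes. Havet and Thomassé [10] proved that all oriented paths with at least eight vertices are unavoidable, and Mycroft and Naia [12] proved that almost all labelled oriented trees are. The general bounds for trees, such as those of El Sahili [6] and Benford and Montgomery [3], require spare vertices. We use El Sahili's bound as a tool.

[^1]: All logarithms are to base 2. We write $|F|$ for the number of vertices of a graph $F$ and call it the size of $F$.

## 2 Preliminaries

Let $X$ be a set of $N$ alternatives. A preference relation on $X$ is a *tournament*: for any two distinct alternatives, exactly one of the arcs $a\to b$ and $b\to a$ is present. If $a\to b$, we say that $a$ *beats* $b$. An *example* of a tournament is one of its arcs. A class of tournaments on $X$ is *symmetric* if it is closed under permutations of $X$.

**Definition 2.1** *Let $T$ belong to a class $\mathcal C$. Then $d_{\mathcal C}(T)$ is the smallest number of arcs of $T$ such that no other member of $\mathcal C$ contains all of them. The describability of $\mathcal C$ is $\max_{T\in\mathcal C}d_{\mathcal C}(T)$.*

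All trees and forests in this paper are oriented, in an arbitrary way. Connectivity refers to the underlying undirected graph, and an isolated vertex is a tree. An *embedding* of a directed graph in a tournament is an injection of its vertices that takes arcs to arcs.

**Theorem 2.2** *(El Sahili [6]) Every tree with $m\ge2$ vertices embeds in every tournament with at least $3m-3$ vertices.*

A forest can be completed to a tree by adding arcs. Hence every forest with $m\ge1$ vertices embeds in every tournament with at least $3m-2$ vertices. We need two further elementary facts.

**Proposition 2.3** *Let $d>0$. In any tournament, fewer than $2d+1$ vertices have out-degree less than $d$. If $d$ is an integer, fewer than $2d$ do. The same holds for in-degrees.*

**Proof.** Among any $s$ vertices, one beats at least $(s-1)/2$ of the others, and one is beaten by at least that many. □

**Proposition 2.4** *Let $F$ be a forest with $m$ vertices. Let $H$ be an induced subforest such that each component of $F-H$ is joined to $H$ by exactly one arc. Suppose that $H$ is embedded in a tournament so that*

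1. *the tail of each arc leaving $H$ is mapped to a vertex of out-degree at least $3m$, and*
2. *the head of each arc entering $H$ is mapped to a vertex of in-degree at least $3m$.*

*Then the embedding extends to $F$.*

**Proof.** Embed the components $P$ of $F-H$ one at a time, each entirely inside the appropriate neighborhood of the vertex to which it is joined. At most $m-|P|$ vertices are occupied at that time. The neighborhood therefore has at least $2m+|P|\ge3|P|$ unoccupied vertices, and Theorem 2.2 applies. □

## 3 Exact learning of symmetric classes

In this section we state the embedding theorem and deduce Theorems 1 and 2 from it.

### 3.1 Definitions

**Definition 3.1** *Let $K$ be a positive integer. A forest with component sizes $m_1\ge m_2\ge\dots\ge m_t$ is $K$-gradual if*

$$t\ge K\log(2m_1)\qquad\text{and}\qquad m_i\ge m_1\,2^{-i/K}\quad(1\le i\le t).$$

The definition places no restriction on the shapes or the degrees of the components.

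**Theorem 3.2** *There is an absolute constant $K$ such that every $K$-gradual forest is unavoidable.*

We prove Theorem 3.2 in Section 4. Increasing $K$ strengthens the hypothesis, so we may take $K$ as large as we wish.

**Corollary 3.3** *Let $F$ be a forest with at least $K\log(2M)$ components, each of size at most $M$. Then an unavoidable forest can be obtained from $F$ by deleting at most $K\log M$ of its largest components.*

**Proof.** Let the sizes be $m_1\ge\dots\ge m_t$, and choose $p$ to minimize $m_p2^{p/K}$. Comparison with the index $1$ gives

$$p-1\le K\log(m_1/m_p)\le K\log M.$$

Delete the first $p-1$ components. At least $K\log(2m_1)-K\log(m_1/m_p)=K\log(2m_p)$ components remain. By the choice of $p$, the $i$th of them has size at least $m_p2^{-(i-1)/K}$. The remaining forest is thus $K$-gradual. □

### 3.2 The lower bound

The following proposition gives Theorems 1 and 2 with $C=4K$.

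**Proposition 3.4** *Let $T$ be a tournament on $N\ge2$ alternatives, and let $D$ be a set of $N-k$ of its arcs, where $k\ge4K\log N$. Then at least $k^{k/50}$ distinct relabellings of $T$ contain $D$.*

**Proof.** Regard $D$ as a directed graph on all of $X$. A tree component has one arc fewer than it has vertices, and any other component has at least as many arcs as vertices. Hence $D$ has at least $k$ tree components. Select $k$ of them.

Put $h=\lfloor k/40\rfloor$. Let $H$ be the union of the $h$ smallest selected trees, and let $s=|H|$. Since $k-h\ge K\log(2N)$, Corollary 3.3 applies to the other selected trees. It gives an unavoidable forest $U$ consisting of at least

$$k-h-K\log N\ge k/2\ge20h$$

of them. Each is at least as large as every component of $H$, so $|U|\ge20s$.

Let $Y$ be the vertex set of $H\cup U$. By Proposition 2.3, fewer than $12s$ vertices of the subtournament $T[Y]$ have in-degree or out-degree less than $3s$. Since $|Y|\ge21s$ and $h\le s$, there is a set $Z\subseteq Y$ of $h$ vertices for which both degrees are at least $3s$.

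Choose vertices $z_1,\dots,z_h$, one from each component of $H$, and take any bijection from them to $Z$. By Proposition 2.4, it extends to an embedding of $H$ in $T[Y]$. Exactly $|U|$ vertices of $Y$ remain, and $U$ embeds in them because it is unavoidable. Fixing every vertex outside $Y$, we obtain a permutation $\varphi$ of $X$. Since $Y$ is a union of components of $D$, the permutation $\varphi$ takes every arc of $D$ to an arc of $T$.

Define $T^\varphi$ by letting $a\to b$ in $T^\varphi$ if and only if $\varphi(a)\to\varphi(b)$ in $T$. This is a relabelling of $T$ that contains $D$. Two of the $h!$ bijections give the same tournament on $\{z_1,\dots,z_h\}$ only if they differ by an automorphism of $T[Z]$. A transposition is never an automorphism of a tournament, so we obtain at least two relabellings. This already proves Theorem 1.

By a theorem of Dixon [5], a tournament on $h$ vertices has at most $3^{(h-1)/2}$ automorphisms. The number of relabellings obtained is therefore at least

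$$\frac{h!}{3^{(h-1)/2}}\ge\left(\frac h5\right)^h\ge k^{k/50},$$

where the last inequality holds because $k\ge4K$ and $K$ is large. □

### 3.3 Economic interpretations

Describability is determined by the hardest relation in a class. A large value, such as Salant's $\binom N2$ for committees, leaves open the possibility that other members of the class, or narrower theories, are much easier to teach than linear orderings. Theorem 1 excludes this. It applies to each relation separately, and it holds even if the student knows everything about the relation except the names of the alternatives.

Nor does the conclusion depend on demanding a unique answer. Suppose that the student is content with a list of $N^{O(1)}$ candidate relations. By Theorem 2, the teacher must still supply $N-O(\log N)$ examples.

## 4 Unavoidability of gradual forests

Theorem 2.2 allows us to embed the components of a forest one after another until the tournament is nearly full. To fill it exactly, we postpone parts of some components and embed them at the end. This is an instance of the absorbing method [13], in its iterative form (see [2]).

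### 4.1 Definitions

**Definition 4.1** *A piece of a tree $F$, with pivot $z$, is a nonempty union $P$ of components of $F-z$ such that the arcs between $z$ and $P$ either all leave $z$ or all enter $z$. The tree $F-P$ is the stem.*

**Proposition 4.2** *If $x$ is an integer and $1\le x<|F|$, then the tree $F$ has a piece $P$ with $x/4\le|P|\le x$.*

**Proof.** Root the underlying tree, and let $z$ be a deepest vertex whose subtree has more than $x$ vertices. The subtrees of the children of $z$ have at most $x$ vertices each and at least $x$ in total. Some union of them has between $x/2$ and $x$ vertices: take a single subtree if one has at least $x/2$ vertices, and otherwise add subtrees until the total first reaches $x/2$. Divide this union into two parts according to the direction of the arc at $z$, and keep the larger part. □

**Definition 4.3** *A gate in a tournament is an ordered pair $g=(a,b)$ of vertices. Its interior is $I(g)=\{v: a\to v\to b\}$.*

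To *attach* a piece to the gate $(a,b)$ is to map its pivot to $a$ if the arcs go from the pivot to the piece, and to $b$ otherwise. Once the stem has been embedded with the pivot in this position, any copy of the piece on unoccupied vertices of $I(g)$ completes the embedding of the tree.

We will need logarithmically many gates, and in general their interiors cannot have a large common part. The next proposition provides a substitute. Put $\delta=2^{-11}$.

**Proposition 4.4** *For every sufficiently large integer $A$ there is an $n_0$ with the following property. Let $T$ be a tournament on $n\ge n_0$ vertices, and let $R$ be an integer with $1\le R\le\sqrt{\log n}$. Then there are lists $\Gamma_r,\Gamma_r'$ of $Ar$ gates each, for $1\le r\le R+1$, called the gates of round $r$, and vertex sets $Q_0,\dots,Q_R$, such that:*

1. *The vertices of all the gates are distinct, and each has in-degree and out-degree at least $n/8$.*
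2. *$|Q_r|\ge2^{-30A(r+1)}n$.*
3. *$Q_r\subseteq I(g)$ for every gate $g$ of round $r$ or round $r+1$.*
4. *If $r<i\le R+1$, then every vertex of $Q_r$ lies in the interiors of at least $\delta Ai$ gates of $\Gamma_i$.*

There are no gates of round $0$, and the sets $Q_r$ may overlap. The gates have $2A(R+1)(R+2)\le12A\log n$ vertices altogether. The proof appears in Appendix A.

### 4.2 Covering a prescribed set

Given enough room, a forest can be embedded so as to use a fixed fraction of any small set of vertices, however these vertices sit in the tournament.

**Proposition 4.5** *Let $F$ be a forest with $m$ vertices, let $T$ be a tournament with at least $18m$ vertices, and let $S$ be a set of vertices of $T$. Then some embedding of $F$ in $T$ uses at least $\min\{|S|,m\}/36$ vertices of $S$.*

**Proof.** We may assume that $F$ is a tree and that $1\le|S|\le m$. Call a vertex *high* if its in-degree is less than $3m$, *low* if its out-degree is less than $3m$, and *balanced* otherwise. No vertex is both high and low. Let $S'\subseteq S$ consist of at least $|S|/3$ vertices of one kind.

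**Case 1: the vertices of $S'$ are balanced.** Take a subtree of $F$ with $\lceil|S'|/3\rceil$ vertices. Embed it in $S'$ by Theorem 2.2, and extend by Proposition 2.4. This uses at least $|S|/9$ vertices of $S$.

**Case 2: the vertices of $S'$ are high.** Their in-degrees sum to less than $3m|S'|$, so fewer than $6m$ vertices beat more than half of $S'$. By Proposition 2.3, fewer than $12m$ vertices are high or low. Hence there is a balanced vertex $u$ that is beaten by a set $S''\subseteq S'$ of at least $|S|/6$ vertices. Put $q=\lceil|S''|/3\rceil\le m$. Every forest with at most $q$ vertices embeds in $S''$.

Call a set of vertices of $F$ *closed* if no arc enters it. For a vertex $y$, let $W(y)$ consist of $y$ and all vertices with a directed path to $y$. This set is connected and closed.

Suppose first that $F$ has a connected closed set of size between $q/2$ and $q$. Embed it in $S''$. High vertices have out-degree at least $3m$, so Proposition 2.4 extends the embedding to $F$.

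Suppose now that there is no such set. We claim that $|W(y)|>q$ for some $y$. Otherwise all these sets have size less than $q/2$. Start with one of them. As long as the current set has size less than $q/2$, choose an arc leaving it, with head $y$, and add $W(y)$. The process ends with a connected closed set of size between $q/2$ and $q$, a contradiction.

Choose $y$ with $|W(y)|>q$ and $|W(y)|$ as small as possible. For the in-neighbors $y'$ of $y$, the sets $W(y')$ lie in different components of $F-y$. Each has size less than $q/2$, and their total size is at least $q$. Some union $W$ of them therefore has size between $q/2$ and $q$. Embed $W$ in $S''$ and map $y$ to $u$. This embeds the subtree on $W\cup\{y\}$, since every vertex of $S''$ beats $u$. Arcs enter this subtree only at $y$, and $u$ is balanced. Proposition 2.4 again extends the embedding.

Either way, the embedding uses at least $q/2\ge|S|/36$ vertices of $S$.

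**Case 3: the vertices of $S'$ are low.** Reverse all arcs of $F$ and $T$, and apply Case 2. □

### 4.3 Proof of Theorem 3.2

We first outline the argument. A small fraction of the components are reserved for three roles.

- An *absorber* is embedded without one of its pieces. The missing pieces decrease geometrically in size, down to single vertices, and they fill the tournament at the end.
- An *exchanger* is embedded in full, but one of its pieces may later be moved. Moving it occupies inconvenient vertices and releases convenient ones.
- A *cleaner* is used, through Proposition 4.5, to occupy vertices outside $Q_0$.

After the other components and the cleaners have been embedded, all unoccupied vertices lie in $Q_0$. In round $r$, the exchangers move nearly all the vacancies into $Q_r$, where the absorbers of that round can use them. The few vacancies left behind remain accessible to later exchangers.

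We now give the details. Fix a multiple $A$ of $2/\delta$ that is large enough for Proposition 4.4 and satisfies

$$\exp(\delta^2A/144)>4800. \tag{1}$$

In particular, $A\ge900$ and $\exp(A/432)>96$. Let $B$ be an integer that is sufficiently large in terms of $A$, and put $K=3AB$.

Let $F$ be a $K$-gradual forest with $n$ vertices and component sizes $M=m_1\ge\dots\ge m_t$. Let $T$ be a tournament on $n$ vertices. If $M\le2$, then $F$ consists of disjoint arcs and isolated vertices and clearly embeds. Assume that $M\ge3$. The first $K$ components have size at least $M/2$, so

$$n\ge KM/2. \tag{2}$$

Thus both $n$ and $n/M$ are as large as we need.

Define $J\ge1$ by $2^J<M\le2^{J+1}$, and put

$$R=\lfloor\sqrt J\rfloor,\qquad x_j=2^{J-j}\quad(1\le j\le J),\qquad y_r=2^{J-r^2}\quad(1\le r\le R+1).$$

We call $1,\dots,J$ the *levels*. Level $j$ belongs to round $r$ if $r^2\le j<(r+1)^2$. Note that $M\le4y_1$, that $y_{r+1}=2^{-2r-1}y_r$, and that $y_{R+1}<1$. Take gates and sets $Q_0,\dots,Q_R$ from Proposition 4.4.

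**Step 1: Reserve the components.** Let $1\le r\le R$. We have $Kr^2\le KJ\le t$. The interval $K(r-1)^2<i\le Kr^2$ contains at least $3Ar$ multiples of $B$, and the components with these indices have size at least $M2^{-r^2}>y_r$. From these components we reserve the following, all distinct:

- $Ar$ cleaners of round $r$;
- $Ar$ exchangers of round $r$, each with a piece of size between $y_r/4$ and $y_r$;
- for each level $j$ of round $r$, $300$ absorbers, each with a piece of size between $x_j/4$ and $x_j$.

The pieces exist by Proposition 4.2. The number of absorbers of round $r$ is at most $300(2r+1)\le Ar$. Give each exchanger its own gate from $\Gamma_r$ and each absorber its own gate from $\Gamma_r'$.

Each $m_{iB}$ is at most the average of $m_{(i-1)B+1},\dots,m_{iB}$. Hence the reserved components have at most $n/B$ vertices altogether. Moreover, the total size $a_j$ of the absorber pieces of levels $j,\dots,J$ satisfies

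$$75x_j\le a_j\le600x_j. \tag{3}$$

In particular, $a_1\ge75M/4>18M$.

**Step 2: Embed the exchangers and the stems of the absorbers.** Attach every piece to its gate. Apart from the pivots, we use no gate vertex in this step.

For $r=R,R-1,\dots,1$, in this order, embed the exchanger pieces of round $r$ disjointly in $Q_r$. When we embed such a piece, the pieces already embedded occupy at most $\sum_{i=r}^RAiy_i\le2Ary_r$ vertices. By Theorem 2.2 and Proposition 4.4(2), it suffices that

$$(2Ar+3)y_r+12A\log n\le2^{-30A(r+1)}n. \tag{4}$$

By (2), $y_r\le(2n/K)2^{-r^2}$. The expression $(2Ar+3)2^{30A(r+1)-r^2}$ is bounded over all $r\ge1$. Therefore, for large $B$, the first term of (4) is at most half of the right side. So is the second term, because $r\le\sqrt{\log n}$ and $n$ is large. This proves (4).

Next embed the stems of all exchangers and absorbers. Each pivot has been placed at a vertex with both degrees at least $n/8$, and for large $B$,

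$$n/8-n/B-12A\log n\ge3M.$$

We can thus embed each component of a stem minus its pivot in the appropriate neighborhood, avoiding all occupied vertices and all gate vertices. By Proposition 4.4(3), every exchanger is now completely embedded.

From now on, a vertex is *free* if it is currently unoccupied. Gate vertices that carry no pivot are treated like any other vertex.

**Step 3: Occupy all vertices outside $Q_0$.** The absorber pieces are not embedded in this step, so at least $a_1>18M$ vertices are free throughout. Let $S$ denote the current set of free vertices outside $Q_0$.

Embed the unreserved components one at a time by Theorem 2.2. Put a component inside $S$ if $|S|\ge3M$, and anywhere among the free vertices otherwise. We claim that $|S|<3M$ at the end. If not, all the unreserved components were embedded outside $Q_0$, and hence $|Q_0|\le n/B$. This contradicts Proposition 4.4(2) when $B>2^{30A}$.

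Now embed the cleaners, in increasing order of their rounds, by applying Proposition 4.5 to $S$ and the tournament of free vertices. Suppose that $|S|\le12y_r$ when the cleaners of round $r$ begin. This holds for $r=1$, since $3M\le12y_1$. Each of these cleaners has more than $y_r$ vertices, so it occupies at least $|S|/432$ vertices of $S$. After all $Ar$ of them,

$$|S|\le12y_r\exp(-Ar/432)<12\cdot96^{-r}y_r\le y_{r+1}.$$

By induction, we finish with $|S|<y_{R+1}<1$. Thus all free vertices lie in $Q_0$, and only the absorber pieces remain to be embedded.

**Step 4: Exchange and absorb.** We perform rounds $r=1,\dots,R$. At the beginning of round $r$, the following will hold:

(a) The only parts of $F$ not yet embedded are the absorber pieces of levels $r^2,\dots,J$.

(b) Every free vertex lies in $Q_0\cup\dots\cup Q_{r-1}$.

(c) Fewer than $y_r$ free vertices lie outside $Q_{r-1}$.

Step 3 established these statements for $r=1$. By (a) and (3), round $r$ begins with between $75y_r$ and $600y_r$ free vertices. Let $S$ now denote the current set of free vertices outside $Q_r$.

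*Exchanges.* An exchange takes an unused exchanger of round $r$, with gate $g$, and moves its piece onto free vertices of $I(g)$. The exchanger remains correctly embedded, and the number of free vertices does not change. All released vertices lie in $Q_r$, so $S$ gains no elements. We perform $\delta Ar/2$ exchanges, chosen as follows.

By (b) and Proposition 4.4(4), each vertex of $S$ lies in the interiors of at least $\delta Ar$ gates of $\Gamma_r$. At least $\delta Ar/2$ of those gates are still unused. By averaging, some unused gate $g\in\Gamma_r$ satisfies

$$|S\cap I(g)|\ge\delta|S|/2.$$

By Proposition 4.4(3), $I(g)$ contains $Q_{r-1}\cup Q_r$. By (c), and since released vertices lie in $Q_r$, fewer than $y_r$ free vertices are outside this union. Hence $I(g)$ contains at least $74y_r$ free vertices.

Apply Proposition 4.5 to these vertices, the set $S\cap I(g)$, and the piece attached to $g$. Since $\delta|S|/2\le300\delta y_r<y_r/4$, the new copy of the piece occupies at least

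$$\frac1{36}\min\left\{\frac{\delta|S|}2,\frac{y_r}4\right\}=\frac{\delta|S|}{72}$$

vertices of $S$. After all the exchanges, (1) gives

$$|S|\le600y_r\exp(-\delta^2Ar/144)<600\cdot4800^{-r}y_r\le y_{r+1}. \tag{5}$$

*Absorption.* Embed the absorber pieces of round $r$ on free vertices of $Q_r$, in increasing order of their levels. By Proposition 4.4(3), any such copy of a piece completes its absorber. It remains to check that there is room. Consider a piece of level $j$. By (5), $|S|<y_{r+1}<x_j$.

If $j<J$, then by (3) at least $a_{j+1}\ge75x_j/2$ vertices are free. More than $3x_j$ of them lie in $Q_r$, and Theorem 2.2 applies.

If $j=J$, then $x_j=1$. The set $S$ is empty and the piece is a single vertex. The number of free vertices equals the number of vertices of $F$ not yet embedded, so there is a free vertex, and it lies in $Q_r$.

If $r<R$, statements (a) and (b) now hold for round $r+1$, and (c) follows from (5). After round $R$, all of $F$ is embedded. □

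## 5 Forests with small components

**Proposition 5.1** *A forest with $N$ vertices and components of size at most $M$ is unavoidable whenever $N\ge4KM\log(2M)$.*

**Proof.** The forest has at least $N/M\ge K\log(2M)$ components. By Corollary 3.3, it becomes unavoidable after the deletion of components with at most $KM\log M\le N-3M$ vertices in total. Given a tournament on $N$ vertices, embed these components first, one at a time, by Theorem 2.2. The unavoidable forest embeds in the remaining vertices. □

**Proof of Theorem 3.** Let $M$ be the size of the largest component. Since $\log(2M)\le2\log N$, Proposition 5.1 gives the first assertion with $c=1/(8K)$.

For the second assertion we use, as in [4], Erdős's argument on dominating sets [7]. Let $k=\lfloor\frac12\log N\rfloor$. In a uniformly random tournament, the probability that there are $k$ vertices such that every other vertex is beaten by one of them is at most

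$$N^k(1-2^{-k})^{N-k},$$

which tends to zero. Hence, for large $N$, some tournament has no spanning forest of at most $k$ out-stars. (An out-star is a tree in which one vertex beats all the others.) A forest of $k$ out-stars of nearly equal sizes is therefore not unavoidable, and its components have $(2+o(1))N/\log N$ vertices. □

## 6 Concluding remarks

We have shown that a description of a tournament, within any symmetric class, has only $O(\log N)$ tree components. It follows that linear orderings are the easiest relations to describe, up to an additive logarithmic term. Rubinstein's exact bound $N-1$ remains open, and so does the weaker bound $N-O(1)$. Our constants are very large, and the results say nothing about small sets of alternatives.

The logarithm cannot be removed from Corollary 3.3. By the argument of Section 5, if $M$ is large, then no nonempty union of at most $\frac12\log M$ out-stars of size $M$ is unavoidable. Such stars never occur in a description, however, because two leaves of a star can be interchanged. More generally, a description has no automorphism of order two. The earlier lower bound rests on this property, whereas our embedding argument does not use it.

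This suggests combining the two arguments. Is there a constant $t$ such that every forest with at least $t$ components and no automorphism of order two has an unavoidable union of at least $40$ components? If so, the proof of Proposition 3.4, with $h=2$, would give Rubinstein's conjecture up to an additive constant.

## Appendix

## A Proof of Proposition 4.4

The proof uses dependent random choice (see Fox and Sudakov [9]). We choose a random vertex and then sample gates whose interiors contain it.

Let $V_0$ be the set of vertices with in-degree and out-degree at least $n/8$. Let $V_1$ be the set of vertices of $V_0$ with in-degree and out-degree at least $|V_0|/8$ in $T[V_0]$. By Proposition 2.3, for large $n$,

$$|V_0|\ge n/2-2\ge2n/5,\qquad |V_1|\ge|V_0|/2-2\ge n/5.$$

For $w\in V_1$, let $G(w)$ be the set of gates $g\in V_0\times V_0$ with $w\in I(g)$. Then $|G(w)|\ge|V_0|^2/64$.

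Choose $w$ uniformly from $V_1$. Given $w$, choose all the gates of all the lists independently and uniformly from $G(w)$.

Fix $r$ with $0\le r\le R$. Rounds $r$ and $r+1$ have $k=k_r=2A(2r+1)$ gates together. Let $C_r$ be the set of vertices of $V_1$ that lie in all their interiors.

**Step 1: $C_r$ is large.** Consider a particular $k$-tuple of gates from $V_0\times V_0$, and let $C$ be the common part of their interiors in $V_1$. The probability of drawing this tuple is

$$\frac1{|V_1|}\sum_{w\in C}|G(w)|^{-k}\le\frac{|C|}{|V_1|}\cdot\frac{64^k}{|V_0|^{2k}}.$$

There are $|V_0|^{2k}$ tuples. Summing over those with $|C|<128^{-k}|V_1|$, we obtain

$$\Pr\left[\,|C_r|<128^{-k}|V_1|\,\right]\le2^{-k}.$$

**Step 2: Few vertices of $C_r$ are weak.** Given $w$, call a vertex *weak* if it lies in the interior of a uniformly random gate of $G(w)$ with probability less than $2\delta=2^{-10}$. The expected number of weak vertices in $C_r$ is at most $2^{-10k}|V_1|$. By Markov's inequality, the probability that there are more than $\frac12\,128^{-k}|V_1|$ of them is at most $2\cdot8^{-k}\le2^{-k}$.

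**Step 3: The later gates.** Condition on $w$ and on the gates of rounds $r$ and $r+1$. Let $v\in C_r$ be a vertex that is not weak, and let $r+2\le i\le R+1$. The number of gates of $\Gamma_i$ whose interiors contain $v$ is binomial with mean at least $2\delta Ai$. By the Chernoff bound, it is less than $\delta Ai$ with probability at most $\exp(-\delta Ai/4)$.

Let $Q_r$ consist of the vertices of $C_r$ that are not weak and for which this happens for no such $i$. Put

$$\eta_r=\sum_{i\ge r+2}\exp(-\delta Ai/4).$$

By Markov's inequality, with probability at least $1-2\eta_r$ the set $Q_r$ contains at least half of the vertices of $C_r$ that are not weak.

Property 3 holds by construction. So does property 4, whose case $i=r+1$ follows from property 3. If none of the three exceptional events occurs, then

$$|Q_r|\ge\frac14\,128^{-k_r}|V_1|\ge\frac n{20}\,2^{-14A(2r+1)}\ge2^{-30A(r+1)}n.$$

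Hence property 2 holds for all $r$ except with probability at most $\sum_{r\ge0}(2\cdot2^{-k_r}+2\eta_r)$. This sum is less than $1/2$ when $A$ is sufficiently large.

**Step 4: Distinct vertices.** There are at most $6A\log n$ gates. Given $w$, their first vertices are independent and uniform among the in-neighbors of $w$ in $V_0$, and their second vertices are independent and uniform among its out-neighbors in $V_0$. These two sets are disjoint, and each has at least $n/20$ elements. The probability of a repeated vertex is therefore at most $20(6A\log n)^2/n$, which is less than $1/2$ for large $n$. Since all gate vertices lie in $V_0$, property 1 holds whenever there is no repetition.

Thus all four properties hold with positive probability. □
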